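# Exact rates for end-to-end and blockwise training of NN ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A network made of blocks joined by a convex layer can be trained end to end, or a block at a time as in the star algorithm. We determine the worst-case excess squared risk of both approaches up to constant factors. Let $r=(\log M)/n$ be the optimal rate of aggregation over $M$ blocks. Against the best single block, end-to-end least squares with a free convex layer is never faster than $r^{2/3}$. With the best restriction of the layer, $m\ge2$ blocks give exactly $r^{2m/(2m+1)}$, and unlimited width gives exactly $r\log(1/r)$. Geometric caps on the weights attain these rates. Against the best $k$-block network, the optimal rate of procedures that train fewer than $k$ blocks at once is $\sqrt r$, even with $\sqrt M$ training runs.

## 1 Introduction

Classes of neural networks are not convex, and this has a statistical price. Least squares over a class of $M$ functions can have excess risk of order $\sqrt r$, where $r=(\log M)/n$, while the optimal rate is $r$ [T03, JRT08]. Least squares over the convex hull does not repair this [LM09]. Audibert's star algorithm does: it trains one model, freezes it, and trains a second model together with a mixing weight [A07].

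Zinchenko and Lishudi [ZL22] turned this idea into an ensembling method, $Star_d$, which joins $d$ frozen blocks and one new block by a convex layer. They proved a bound of order $dr$ against the best single block. They also proposed $Star_d$ as a way to train one large block network, and in their experiments it was competitive with training all blocks simultaneously. Their theory leaves this comparison open, and it raises two questions. Is freezing needed for the fast rate, or would ordinary end-to-end training of a suitable architecture do? And can training block by block compete with the best large network?

The *main results* answer both questions.

- End-to-end least squares with a free convex layer, or with equal weights, has rate at best $r^{2/3}$, whatever the number of blocks.
- For fixed $m\ge2$, the best convex layer on $m$ blocks has rate exactly $r^{2m/(2m+1)}$. It is obtained by capping the $i$-th weight at $q^{i-1}$ for a suitable $q$.
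- With $O(\log n)$ blocks, plain least squares over a fixed class attains $r\log(1/r)$. No convex layer of any width removes the logarithm.
- Against the best $k$-block network, the optimal rate with $T\le\sqrt M$ training runs, each involving fewer than $k$ blocks, is $1/T+\sqrt r$. Joint training attains $kr$ up to a logarithm.

Section 2 reviews earlier work and Section 3 states the results. Section 4 describes how to implement the capped layer, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Related work

### 2.1 Ensemble strategies

*Joint training.* Jeffares et al. [JLCS23] observed that jointly trained members of an ensemble collude, developing large errors that cancel in the average. Our lower bounds exploit the same kind of cancellation. For the risk of joint least squares relative to the best member, the earlier lower bounds we know concern the two extremes: one block, and the full convex hull [LM09]. Both are of order $n^{-1/2}$.

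*Greedy training.* Adding one block at a time competes with the convex hull at rate $1/T+\sqrt r$ [LBW96, BCDD08]. This is the upper bound in our Theorem 3.5; the new part is that it cannot be improved even against two blocks. Nearly cancelling features are a known obstacle in sparse regression [KKMR23], where slow rates have been proved for coordinate-separable penalties [ZWJ17]. Hazan and Koren [HK16] proved lower bounds for optimization oracles in online learning.

### 2.2 Star algorithm

The optimal aggregation procedures we know of use a data-dependent search set [A07, LM09, GL11], a penalty [DRZ12, LR14], or exponential weights [JRT08, HRW26]. Liang, Rakhlin and Sridharan [LRS15] analysed the star algorithm through a geometric inequality with a quadratic offset, which [ZL22] adapted to approximate minimizers. Our upper bound follows that scheme. The difference is that the offset comes from a class fixed before the data are seen.

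## 3 Theoretical results

We observe $n$ i.i.d. pairs $(X_i,Y_i)$ with $|Y|\le1$. A *block* is an element of a class $\mathcal F$ of functions with values in $[-1,1]$. We assume that $\mathcal F$ has a $1/n$-net of size at most $M$ in the supremum norm, with $M\ge n\ge3$, and put
$$r=\frac{\log M}{n}.$$
Write $R(g)=\mathbb E(g(X)-Y)^2$. Let $\widehat R$, $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ be the empirical risk, norm and inner product. Let $\mathcal F_k$ be the set of convex combinations of $k$ blocks, and
$$\mathcal E_k(g)=R(g)-\inf_{f\in\mathcal F_k}R(f),\qquad \mathcal E=\mathcal E_1 .$$
A *$\Delta$-minimizer* in a class has empirical risk within $\Delta$ of the infimum. The constants $c,C$ and those implicit in $\asymp$ are absolute.

A *layer* is a nonempty closed subset $\Theta$ of the simplex $\Sigma_m\subset\mathbb R^m$. It may depend on $n$ and $M$. End-to-end training minimizes $\widehat R$ over
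$$\mathcal F_\Theta=\Big\{\sum_{i=1}^m\theta_if_i:\ \theta\in\Theta,\ f_1,\dots,f_m\in\mathcal F\Big\}.$$
We call the indices $1,\dots,m$ *slots*. For $0<q\le1$, the *capped layer* is
$$\Theta_{m,q}=\{\theta\in\Sigma_m:\ \theta_i\le q^{i-1}\text{ for all }i\}.$$

**Theorem 3.1.** *Let $m\ge2$, $\Theta=\Theta_{m,q}$ and $\tau=\min\{q^{m-1},1/m\}$. With probability at least $1-\delta$, every $\Delta$-minimizer $\widehat f$ in $\mathcal F_\Theta$ satisfies, for all $0<t\le q/4$,*
$$\mathcal E(\widehat f)\le C\,\frac{m\log M+\log(1/\delta)}{tn}+7t^2\tau^2+2\Delta .$$
*If each slot holds an element of $\mathcal F_k$, the same bound holds for $\mathcal E_k(\widehat f)$ with $km\log M$ in place of $m\log M$.*

For example, take the sparse ReLU networks $\mathcal F(L,\mathbf p,s)$ used in [ZL22], with inputs in the unit cube and outputs clipped to $[-1,1]$. By [S20, Lemma 5], they have a $1/n$-net of log-size at most $(s+1)\log(2n(L+1)V^2)$, where $V=\prod_l(p_l+1)$. The choice $q=1/2$, $t=1/8$ gives an exact oracle inequality for a single least squares fit.

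**Corollary 3.2.** *For these blocks, $m=\lceil\log_2n\rceil$ and $\Theta=\Theta_{m,1/2}$, with probability at least $1-\delta$,*
$$\mathcal E(\widehat f)\le C\,\frac{s\log(VLn)\log n+\log(1/\delta)}{n}+2\Delta .$$

Let $\mathrm{Rate}(\Theta)$ be the supremum of $\mathbb E\,\mathcal E(\widehat f)$ over all classes of at most $M$ blocks and all distributions, where $\widehat f$ is an exact minimizer in $\mathcal F_\Theta$. The next theorem, our first main result, holds for every way of breaking ties.

**Theorem 3.3 (End-to-end training).** *There is an absolute $r_0>0$ such that the following holds when $r\le r_0$.*

*(a) For every $m\ge2$,*
$$\inf_{\Theta\subseteq\Sigma_m}\mathrm{Rate}(\Theta)\asymp\min_{2\le D\le m}D\,r^{\frac{2D}{2D+1}} .$$

*(b) The infimum of $\mathrm{Rate}(\Theta)$ over all layers of all widths is $\asymp r\log(1/r)$.*

*(c) If $\Theta$ contains $(1/m,\dots,1/m)$, then $\mathrm{Rate}(\Theta)\ge cr^{2/3}$. For the free layer, $\mathrm{Rate}(\Sigma_m)\asymp r^{2/3}$ whenever $2\le m\le r^{-1/3}$.*

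Thus two, three and four blocks give the exponents $4/5$, $6/7$ and $8/9$. Informally, a fast rate requires that any network in the class can be moved towards the best block. If consecutive weights differ by a factor $q$, this move is coarse, which costs $r/q$. The move also needs a free slot. When all $m$ blocks are busy cancelling one another, evicting the lightest costs $(rq^{m-1})^{2/3}$. The two costs balance at $q=r^{1/(2m+1)}$.

We now turn to training with frozen blocks.

**Definition 3.4.** A *$(j,T)$-blockwise procedure* knows the sample and the law of $X$, and may use randomness and unlimited computation. It accesses a finite class $\mathcal F$ only through $T$ adaptive calls. In each call it submits any measurable objective on $j$-tuples of functions, and receives a minimizing tuple of blocks, as complete functions. Ties are broken by a fixed order on tuples of functions, lexicographic if the input space is finite. The output may be any function.

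With exact minimization, $Star_d$ is a $(1,d+1)$-blockwise procedure. The definition also covers boosting, backfitting and stacking, with any losses, weights and artificial labels.

**Theorem 3.5 (Blockwise training).** *For each $j\ge1$ there are $c_j>0$ and $M_j$ such that, for $M\ge M_j$, $1\le T\le\sqrt M$ and every $k>j$,*
$$c_j\min\Big\{1,\frac1T+\sqrt r\Big\}\le\inf\ \sup\ \mathbb E\,\mathcal E_k(\widehat f)\le C\min\Big\{1,\frac1T+\sqrt r\Big\}.$$
*The infimum is over $(j,T)$-blockwise procedures, and the supremum is over classes of at most $M$ blocks and all distributions. The lower bound holds even if $\mathbb E[Y\mid X]$ is exactly an average of $j+1$ blocks.*

The condition $k>j$ is sharp. The star algorithm applied to $\mathcal F_k$ is a $(k,2)$-blockwise procedure and has excess risk $O(kr)$ [A07, LRS15].

## 4 Realization

For $q\le1/2$, the capped layer needs only a change of parametrization. Replace the softmax in the output layer by
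$$\theta_i=\frac{q^{i-1}}{1+e^{-a_i}}\quad(2\le i\le m),\qquad \theta_1=1-\sum_{i\ge2}\theta_i,$$
and train the parameters $a_i$ together with all blocks. The closure of this set of weights is $\Theta_{m,q}$. There is no penalty and no second stage, and the choice in Corollary 3.2 depends only on $n$. We have not run numerical experiments.

## 5 Discussion and limitations

Our lower bounds are worst-case statements over classes of a given size, and they need not hold for a particular architecture. Theorem 3.3 concerns unpenalized least squares with convex layers. It does not cover signed weights, such as those of the "Big NN" baseline in [ZL22], or nonlinear output layers. Whether these can remove the logarithm is open. Theorem 3.5 counts training calls and does not restrict methods that inspect the class directly. As in [ZL22], the optimization error $\Delta$ enters the upper bound and is not itself controlled.

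*What freezing buys.* Against the best single block, the star algorithm attains $r$ with two blocks. End-to-end training gets $r^{4/5}$ at best with two blocks, and never reaches $r$.

*What freezing costs.* For a procedure that trains one block at a time, competing with the best pair of blocks is already as hard as competing with the whole convex hull. The empirical success of $Star_d$ as a trainer of large networks therefore has no distribution-free counterpart at the fast rate.

## References

[A07] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NeurIPS, 2007.

[BCDD08] A. Barron, A. Cohen, W. Dahmen, R. DeVore. Approximation and learning by greedy algorithms. Ann. Statist., 2008.

[DRZ12] D. Dai, P. Rigollet, T. Zhang. Deviation optimal learning using greedy Q-aggregation. Ann. Statist., 2012.

[GL11] S. Gaïffas, G. Lecué. Hyper-sparse optimal aggregation. JMLR, 2011.

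[HK16] E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.

[HRW26] M. M. Høgsgaard, P. Rebeschini, T. Wegel. Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247, 2026.

[JLCS23] A. Jeffares, T. Liu, J. Crabbé, M. van der Schaar. Joint training of deep ensembles fails due to learner collusion. NeurIPS, 2023.

[JRT08] A. Juditsky, P. Rigollet, A. Tsybakov. Learning by mirror averaging. Ann. Statist., 2008.

[KKMR23] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Feature adaptation for sparse linear regression. NeurIPS, 2023.

[LBW96] W. S. Lee, P. Bartlett, R. Williamson. Efficient agnostic learning of neural networks with bounded fan-in. IEEE Trans. Inform. Theory, 1996.

[LM09] G. Lecué, S. Mendelson. Aggregation via empirical risk minimization. Probab. Theory Related Fields, 2009.

[LR14] G. Lecué, P. Rigollet. Optimal learning with Q-aggregation. Ann. Statist., 2014.

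[LRS15] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.

[S20] J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. Ann. Statist., 2020.

[T03] A. Tsybakov. Optimal rates of aggregation. COLT, 2003.

[ZL22] S. Zinchenko, D. Lishudi. Star algorithm for NN ensembling. arXiv:2206.00255, 2022.

[ZWJ17] Y. Zhang, M. Wainwright, M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. Electron. J. Stat., 2017.

## A Proofs

### A.1 The capped layer

**Lemma A.1 (Geometric inequality).** *In the setting of Theorem 3.1, for every $h\in\mathcal F$ and $0<t\le q/4$,*
$$\widehat R(h)-\widehat R(\widehat f)\ge\frac t4\|\widehat f-h\|_n^2-7t^2\tau^2-2\Delta .$$

*Proof.* Write $\widehat f=\sum_i\theta_if_i$. Sorting the weights in decreasing order preserves the caps, so we may assume $\theta_m\le\tau$. Put $A=\widehat R(h)-\widehat R(\widehat f)$ and $\rho=\|\widehat f-h\|_n$. Split $\widehat f-h=a+b$, where
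$$a=\sum_{i<m}\theta_i(f_i-h),\qquad b=\theta_m(f_m-h).$$
Then $\|b\|_n\le2\tau$ and $\|a\|_n\le\rho+2\tau$.

The function $h+ta$ lies in $\mathcal F_\Theta$: put $h$ in the first slot, and $f_i$ in slot $i+1$ with weight $t\theta_i\le q^i$. So does $h+tb$, using only the first two slots. Hence, for $v\in\{a,b\}$,
$$A+\Delta\ge2t\langle v,Y-h\rangle_n-t^2\|v\|_n^2 .$$
Add the two inequalities and use $2\langle a+b,Y-h\rangle_n=A+\rho^2$. This gives
$$(2-t)A\ge t\rho^2-t^2(2\rho^2+12\tau^2)-2\Delta .$$
The claim follows because $t\le1/4$. ∎

**Lemma A.2.** *Fix $h$ with $|h|\le1$. With probability at least $1-\delta$, for all $g\in\mathcal F_m$ and $0<t\le1$,*
$$R(g)-R(h)\le\widehat R(g)-\widehat R(h)+\frac t4\|g-h\|_n^2+C\,\frac{m\log M+\log(1/\delta)}{tn}.$$

*Proof.* The simplex has an $\ell_1$-net of radius $1/n$ and size at most $(3n)^m$. So $\mathcal F_m$ has a $2/n$-net of size at most $M^{3m}$ in the supremum norm, consisting of functions bounded by 1. Put $x=n^{-1}\log(2M^{3m}/\delta)$.

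The losses of $g$ and $h$ differ by at most $4|g-h|$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every $g$ in the net satisfies
$$(R-\widehat R)(g)-(R-\widehat R)(h)\le C\big(\|g-h\|_{L^2}\sqrt x+x\big),\qquad \|g-h\|_{L^2}^2\le2\|g-h\|_n^2+Cx .$$
Combine these and apply the inequality between arithmetic and geometric means. Passing from the net to $\mathcal F_m$ changes each term of the claimed inequality by $O(1/n)$. ∎

*Proof of Theorem 3.1.* Add the two lemmas for an $h\in\mathcal F$ with $\mathcal E(h)\le1/n$. For the last statement, apply Lemma A.1 to the class $\mathcal F_k$ and Lemma A.2 to $\mathcal F_{km}$. ∎

### A.2 Lower bounds for every layer

Let $\eta_D$ be the largest number such that, for some $\theta\in\Theta$, there are $D$ disjoint sets of slots each of total weight at least $\eta_D$. The sequence is nonincreasing, with $\eta_1=1$, $\eta_D\le1/D$, and $\eta_D=0$ for $D>m$. Put $\kappa=2^{-30}$, and call $D$ *admissible* if $Dr\le\kappa\eta_D^2$.

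**Lemma A.3.** *There is an absolute $c_0>0$ such that for every admissible $D$,*
$$\mathrm{Rate}(\Theta)\ge c_0\min\Big\{Dr\,\frac{\eta_D}{\eta_{D+1}},\ (Dr\eta_D)^{2/3}\Big\}\ge c_0Dr .$$
*The first term in the minimum is infinite if $\eta_{D+1}=0$.*

*Proof.* The second inequality follows from $\eta_D\ge\eta_{D+1}$ and $\eta_D^2\ge Dr$. We prove the first.

*Step 1: construction.* Write $\eta=\eta_D$ and $\beta=\eta_{D+1}/\eta_D$. Choose $\theta^*\in\Theta$ and a partition of the slots into $D$ sets with weights $w_1,\dots,w_D\ge\eta$. Put $\ell=\lfloor\frac12\log_2M\rfloor$ and $J=D\ell$, so that $Dr/4\le J/n\le Dr$. Define
$$\varepsilon=\min\Big\{1,\ \max\Big\{\frac\beta\kappa,\Big(\frac{J}{\kappa n\eta^2}\Big)^{1/3}\Big\}\Big\},\qquad \nu=\frac1{\eta^2\varepsilon^2}\ge1,\qquad s=\frac{J\nu}n .$$
By admissibility the cube root is at most 1, so $s\le\kappa\varepsilon$. Also, either $\varepsilon=1$ or $\beta\le\kappa\varepsilon$.

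The input space has two parts.

- There are $J$ *cells* $(i,c)\in[D]\times[\ell]$, each of mass $\nu/n$. On a cell, $Y=\eta(1-\varepsilon)/16+\xi/2$, where $\xi$ is an independent uniform sign.
- The remaining mass $1-s$ is uniform on the cube $\{-1,1\}^D$, where $Y=0$.

The class consists of the zero function and, for each $i\in[D]$ and $\sigma\in\{0,1\}^\ell$, a block $f_{i,\sigma}$ of *type* $i$:
$$f_{i,\sigma}(i',c)=\frac{\eta\,\sigma_c}{8w_i}\mathbf 1\{i'=i\},\qquad f_{i,\sigma}(\omega)=\frac\eta2\Big(\frac{\omega_i}{w_i}-\sum_{l=1}^D\omega_l\Big).$$
These functions are bounded by 1. Admissibility gives $D^3\le\kappa n\le\kappa M$, so there are $D2^\ell+1\le M$ of them.

Fix a representation of $g\in\mathcal F_\Theta$. Let $u_iw_i$ be the total weight of its blocks of type $i$, and put
$$u=\sum_iu_iw_i,\qquad \gamma=\Big(\sum_i(u_i-u)^2\Big)^{1/2}.$$
On the cube, $g(\omega)=\frac\eta2\sum_i(u_i-u)\omega_i$. On a cell $a=(i,c)$ we have $g(a)=\eta z_a/8$, where $z_aw_i$ is the weight of the type-$i$ blocks with $\sigma_c=1$. In particular $0\le z_a\le u_i$.

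*Step 2: rigidity.* We claim that every cell $a=(i,c)$ satisfies
$$z_a(1-z_a)\le2(\beta+\gamma).$$
Note that $z(1-z)\le\min\{z,1-z\}$ for all real $z$. If some $u_l\le\beta$, then $z_a\le u_i\le\beta+2\gamma$, and the claim holds.

Otherwise each of the $D$ types has weight greater than $\eta_{D+1}$. By the definition of $\eta_{D+1}$, the zero block then has weight $1-u\le\eta_{D+1}\le\beta$. For the same reason, if we split type $i$ according to $\sigma_c$, one of the two parts has weight at most $\eta_{D+1}\le\beta w_i$. So $z_a\le\beta$ or $u_i-z_a\le\beta$. In the latter case $1-z_a\le2\beta+\gamma$. This proves the claim.

Since $\varepsilon=1$ or $\beta\le\kappa\varepsilon$, it follows that
$$\phi(z_a):=\varepsilon z_a^2-(1-\varepsilon)z_a(1-z_a)\ \ge\ \varepsilon z_a^2-2\kappa\varepsilon-2\gamma. \tag{1}$$

*Step 3: true risk.* Write $\operatorname{av}$ for the average over cells, and put $A=s\eta^2/64=J/(64n\varepsilon^2)$. On a cell $a$,
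$$g^2-2gY=\frac{\eta^2}{64}\phi(z_a)-\frac\eta8z_a\xi .$$
The cube contributes $(1-s)\eta^2\gamma^2/4\ge A\gamma^2/s$ to $R(g)-R(0)$. Using (1) and $2\gamma-\gamma^2/s\le s\le\kappa\varepsilon$, we obtain for every $g\in\mathcal F_\Theta$
$$\mathcal E(g)\ge R(g)-R(0)\ge A\varepsilon\,(\operatorname{av}z^2-3\kappa). \tag{2}$$

*Step 4: a good event.* Let $\nu\pi_a$ be the number of sample points in cell $a$, and let $\sqrt\nu\,\zeta_a$ be the sum of their signs $\xi$. Then $\mathbb E\pi_a=\mathbb E\zeta_a^2=1$ and $\mathbb E\zeta_a^4\le3+1/\nu\le4$. Hölder's inequality gives $\mathbb E|\zeta_a|\ge1/2$, so $\mathbb E(\zeta_a)_+\ge1/4$ by symmetry.

Hence $\Gamma=\operatorname{av}(8\zeta-\pi)_+$ satisfies $\mathbb E\Gamma\ge1$ and $\mathbb E\Gamma^2\le32$. By the Paley–Zygmund inequality, $\mathbb P(\Gamma\ge1/2)\ge2^{-7}$.

Put $B=2^{10}$. Each of the inequalities $\operatorname{av}\pi\le B$ and $\operatorname{av}\zeta^2\le B$ fails with probability at most $2^{-10}$.

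Let $G=n^{-1}\sum\omega\omega^\top$, summed over the sample points in the cube. Its mean is $(1-s)I$, and its expected squared Frobenius deviation is at most $D^2/n\le\kappa$. So $G\succeq I/4$ except with probability at most $16\kappa$.

All four conditions therefore hold together with probability at least $2^{-8}$.

*Step 5: empirical risk.* We have the identity
$$\frac{\widehat R(g)-\widehat R(0)}A=\operatorname{av}\big[\pi\,\phi(z)-8\varepsilon\zeta z\big]+\frac{16}s\,v^\top Gv,\qquad v_i=u_i-u .$$
On the good event, (1) and the Cauchy–Schwarz inequality bound the right side from below by
$$-2B\kappa\varepsilon-2B\gamma+\frac{\gamma^2}s-8\varepsilon\sqrt{B\operatorname{av}z^2}\ \ge\ -\varepsilon\Big(3B^2\kappa+8\sqrt{B\operatorname{av}z^2}\Big). \tag{3}$$

Now take the weights $\theta^*$, and fill the $i$-th set of slots with the single block $f_{i,\sigma}$ given by $\sigma_c=\mathbf 1\{8\zeta_{(i,c)}>\pi_{(i,c)}\}$. This network has $v=0$ and $z_a\in\{0,1\}$. For it, the right side of the identity equals $-\varepsilon\Gamma\le-\varepsilon/2$.

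Every empirical minimizer does at least as well. Since $3B^2\kappa\le1/4$, inequality (3) forces $\operatorname{av}z^2\ge2^{-20}$ for every minimizer on the good event. As (2) holds on every sample,
$$\mathbb E\,\mathcal E(\widehat f)\ge A\varepsilon\,(2^{-28}-3\kappa)=\frac{\kappa J}{64n\varepsilon}.$$
Substituting $\varepsilon$ and using $J/n\asymp Dr$ completes the proof. ∎

*Proof of Theorem 3.3.* Take $r_0=\kappa/4$.

(a) For the upper bound, fix $2\le D\le m$. Use $\Theta_{D,q}$ with $q=r^{1/(2D+1)}$, padded with zero weights. Integrating the tail bound of Theorem 3.1 with $t=q/4$ gives
$$\mathrm{Rate}\le C(Dr/q+q^{2D})\le 2CD\,r^{2D/(2D+1)}.$$

For the lower bound, write $\mathrm{Rate}(\Theta)=c_0Kr$. By Lemma A.3, $K\ge i$ for every admissible $i$, and $i=1$ is admissible. Let $D$ be the first index at which the following statement fails:
$$D\text{ is admissible and }\ \eta_{D+1}\ge D\eta_D/K .$$
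Since $\eta_{m+1}=0$, we have $D\le m$. The earlier indices give
$$D\eta_D\ge\frac{D!}{K^{D-1}},\qquad K\ge\max\{1,D-1\}\ge D/2 .$$
If $D$ is admissible, then $K<D\eta_D/\eta_{D+1}$, so Lemma A.3 yields $(D\eta_D)^2\le K^3r$. If $D$ is not admissible, then $(D\eta_D)^2<D^3r/\kappa\le8K^3r/\kappa$. In both cases
$$(D!)^2\le\frac8\kappa\,K^{2D+1}r .$$
Since $D!\ge(D/e)^D$, this gives $K\ge cD\,r^{-1/(2D+1)}$. The case $D=1$ is covered by the term $D=2$ of the minimum, because $r^{2/3}\ge r^{4/5}$.

(b) Put $\Lambda=\log(1/r)$. For $D\ge2$, the inequality $e^x\ge ex$ gives $De^{\Lambda/(2D+1)}\ge\Lambda$. For $D=\lceil\Lambda\rceil$ the left side is at most $C\Lambda$. Now apply (a).

(c) Here $\eta_D\ge\lfloor m/D\rfloor/m\ge1/(2D)$ for $D\le m$. So $D=\min\{m,\lfloor(\kappa/(4r))^{1/3}\rfloor\}$ is admissible. If $D=m$, then $\eta_{D+1}=0$, and Lemma A.3 gives $\mathrm{Rate}(\Theta)\ge c_0(r/2)^{2/3}$. Otherwise it gives $\mathrm{Rate}(\Theta)\ge c_0Dr\ge cr^{2/3}$. The upper bound is Theorem 3.1 with $q=1$, $\tau=1/m$ and $t=mr^{1/3}/4$. ∎

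### A.3 Blockwise procedures

For the lower bound put $k=j+1$. The regression function will lie in $\mathcal F_k$, so the same bound holds for larger $k$. Let $X$ be uniform on $[N]$, where $N$ is taken large after all other parameters are fixed.

The construction is a real-valued form of additive secret sharing. Let $\sigma(x)$, $x\in[N]$, be independent uniform signs, and let $0<\alpha\le1/2$. Let $U_i(x)$ be independent with density $p(u)=2\cos^2(\pi u)$ on $[-\frac12,\frac12]$. A *group hiding $\sigma$* consists of the functions
$$f_i=\frac12\Big(U_i-\frac1k\sum_{l=1}^kU_l\Big)+\alpha\sigma,\qquad i=1,\dots,k .$$
They are bounded by 1, and their average is $\alpha\sigma$. For any $l$, the members other than $f_l$ are determined by $(U_i)_{i\ne l}$ and
$$W=U_l-2k\alpha\sigma .$$

**Lemma A.4.** *Let $W_1,\dots,W_b$ come from $b$ groups hiding the same $\sigma$, generated independently given $\sigma$. Then $\mu(x)=\mathbb E[\sigma(x)\mid W_1(x),\dots,W_b(x)]$ satisfies $\mathbb E\mu(x)^2\le160\,bk^2\alpha^2$.*

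*Proof.* Let $p_\pm$ be the joint densities of these variables given $\sigma(x)=\pm1$. Then
$$\mathbb E\mu(x)^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int\big(\sqrt{p_+}-\sqrt{p_-}\big)^2 .$$
The last quantity is subadditive over products. For one factor it is at most $(4k\alpha)^2\int\big((\sqrt p)'\big)^2=16\pi^2k^2\alpha^2$. ∎

Our classes have the form $\mathcal F=\mathcal F^-\cup\{f_1,\dots,f_k\}$, where $f_1,\dots,f_k$ is a *special* group hiding $\sigma$. The labels are $Y\in\{-1,1\}$ with $\mathbb E[Y\mid X]=\alpha\sigma(X)$.

Run the procedure, with the same sample and random seed, on $\mathcal F$, on $\mathcal F^-$, and on each $\mathcal F\setminus\{f_l\}$. Let $E$ be the event that the run on $\mathcal F$ receives a special block. Let $E_l$ be the same event for the run on $\mathcal F\setminus\{f_l\}$.

**Lemma A.5.** *We have $E=\bigcup_lE_l$. Outside $E$, the runs on $\mathcal F$ and $\mathcal F^-$ coincide.*

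*Proof.* Each run follows the run on $\mathcal F^-$ until it first receives a special block. So $E$ occurs exactly when, for some call of the run on $\mathcal F^-$, a tuple from $\mathcal F$ is preferred to all tuples from $\mathcal F^-$. The event $E_l$ has the same description with $\mathcal F\setminus\{f_l\}$ in place of $\mathcal F$. Every tuple has $j<k$ entries, so it omits some $f_l$. ∎

*Proof of Theorem 3.5.* Put $Q=\lfloor M/k\rfloor$. Call an output $\widehat f$ *poor* if $\widehat f(x)\sigma(x)\le0$ for at least $N/3$ points $x$. A poor output has $\mathcal E_k(\widehat f)\ge\alpha^2/3$.

We give two random instances. In each, $\mathbb P(E)\le1/4+o(1)$ as $N\to\infty$, and the output of the run on $\mathcal F^-$ is poor with probability $1-o(1)$. By Lemma A.5 and averaging, some fixed instance then has $\mathbb E\,\mathcal E_k(\widehat f)\ge\alpha^2/6$.

*The term $\sqrt r$.* Let $\mathcal F^-$ consist of $Q-1$ independent groups, each hiding its own independent table of signs. Put $\alpha^4=\min\{1,r\}/(640k^2)$. Condition on distinct sample inputs, which occur with probability $1-o(1)$.

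Let $\mathbb P_0$ be the law under which the labels are independent fair signs. Under $\mathbb P_0$ the $Q$ groups are exchangeable, and a run receives at most $jT$ blocks. Hence $\mathbb P_0(E_l)\le\mathbb P_0(E)\le jT/Q$.

The event $E_l$ is determined by the seed, the sample, $\mathcal F^-$, and the variables $(U_i)_{i\ne l}$ and $W$ of the special group. On these variables, the likelihood ratio of $\mathbb P$ to $\mathbb P_0$ is
$$\prod_{i=1}^n\big(1+\alpha Y_i\,\mu(X_i)\big),$$
with $\mu$ as in Lemma A.4 for $b=1$. Its second moment under $\mathbb P_0$ is at most $\exp(160nk^2\alpha^4)\le M^{1/4}$. By the Cauchy–Schwarz inequality and $T\le\sqrt M$,
$$\mathbb P(E)\le k\big(M^{1/4}jT/Q\big)^{1/2}\le1/4$$
once $M\ge M_j$. The run on $\mathcal F^-$ is independent of the signs $\sigma(x)$ outside the sample. Its output is therefore poor with probability $1-o(1)$.

*The term $1/T$.* Now let $\mathcal F^-$ consist of $Q-1$ groups that all hide $\sigma$, each with its last member deleted. Put $\alpha^2=1/(2560\,jTk^2)$. Given $\sigma$ and the sample, $\mathcal F\setminus\{f_l\}$ is a union of $Q$ i.i.d. incomplete groups. So $\mathbb P(E_l)\le jT/Q$, and $\mathbb P(E)\le1/4$ once $M\ge M_j$.

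Number the blocks of $\mathcal F^-$, and fix a sequence of $jT$ numbers. Feed the corresponding blocks to the procedure as the answers to its calls, with output zero if the procedure is undefined on them. The output then depends only on the seed, the sample, and at most $jT$ fixed incomplete groups.

Condition on the seed, the sample, and the variables $(U_i)_{i<k}$ and $W$ of these groups. The signs $\sigma(x)$ outside the sample are then independent, with means $\mu(x)$. So the events $\widehat f(x)\sigma(x)\le0$ are conditionally independent, with probabilities at least $(1-|\mu(x)|)/2$. The $\mu(x)$ are i.i.d., and Lemma A.4 gives $\mathbb E|\mu(x)|\le1/4$. These lower bounds therefore have mean at least $3/8$.

Two applications of Hoeffding's inequality show that the output is poor with probability $1-o(1)$. There are at most $M^{jT}$ sequences, a number independent of $N$. By a union bound, the actual output of the run on $\mathcal F^-$ is also poor with probability $1-o(1)$.

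Taking the harder of the two instances proves the lower bound.

*Upper bound.* We recall the classical greedy argument. Put $g_0=0$ and $\lambda_t=2/(t+1)$. Let $g_t=(1-\lambda_t)g_{t-1}+\lambda_tf_t$, where the block $f_t$ minimizes $\widehat R(g_t)$. Fix $g$ in the convex hull of $\mathcal F$, and put $e_t=\widehat R(g_t)-\widehat R(g)$.

Comparing $f_t$ with a random block of mean $g$ gives $e_t\le(1-\lambda_t)e_{t-1}+\lambda_t^2$. Hence $t(t+1)e_t\le(t-1)t\,e_{t-1}+4$, and $e_T\le4/(T+1)$.

On the convex hull, $R-\widehat R$ is an average of the deviations of the at most $M^2$ bounded functions $(f-Y)(f'-Y)$. By Hoeffding's maximal inequality, its expected supremum in absolute value is at most $C\sqrt r$. Thus $\mathbb E\,\mathcal E_k(g_T)\le C(1/T+\sqrt r)$ for every $k$. Finally, $\mathcal E_k(g_T)\le4$ always. ∎
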